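# Limits of Optimal Costs under Empirical and Setwise Convergent Priors in Discounted Partially Observed Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the optimal cost of a partially observed control problem converges to when the prior is approximated and continuity fails. We treat single-stage and discounted problems with a bounded cost and a compact action space. The cost is continuous in the action, and so is the transition kernel in total variation. The channel and the dependence on the state need only be measurable. Under empirical priors, the optimal cost converges almost surely to that of the true system with one change: the initial state is disclosed to the controller at an explicit stopping time. Under setwise convergent sequences of priors, the possible limits fill the interval between the value of a second disclosure problem and the true optimal cost, except perhaps for its lower endpoint. For a single stage with additive noise and a prior density, disclosure occurs on the singular part of the noise in the first case and on its non-Rajchman part in the second. We also determine the limiting true costs of policies designed for empirical priors. For finite action sets, we give two-sided finite-sample bounds with dimension-free constants.

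## 1. Introduction

### 1.1. Preliminaries

Let the state space $\mathbb X$ and the observation space $\mathbb Y$ be standard Borel spaces, and let the action space $\mathbb U$ be a compact metric space. The system is given by a prior $P$, a channel $Q$ and a transition kernel $\mathcal T$:
$$X_0\sim P,\qquad Y_t\sim Q(\cdot|X_t),\qquad X_{t+1}\sim\mathcal T(\cdot|X_t,U_t).$$
An admissible policy $\gamma\in\Gamma$ is a sequence of Borel maps $U_t=\gamma_t(Y_{[0,t]})$. For a Borel cost $c:\mathbb X\times\mathbb U\to[0,1]$ and $\beta\in[0,1)$, put
$$J(P,\gamma)=E_P^\gamma\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\Big],\qquad J^*(P)=\inf_{\gamma\in\Gamma}J(P,\gamma),\qquad C=\frac1{1-\beta}.$$
The single-stage problem is the case $\beta=0$, in which $\mathcal T$ plays no role. The following is assumed throughout.

**Assumption 1.1.** For every $x$, the map $u\mapsto c(x,u)$ is continuous and the map $u\mapsto\mathcal T(\cdot|x,u)$ is continuous in total variation.

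This holds automatically when $\mathbb U$ is finite.

We write $\|\cdot\|$ for the total variation norm. Priors $P_n$ converge *setwise* to $P$ if $\int f\,dP_n\to\int f\,dP$ for all bounded Borel $f$. The *empirical priors* are $\hat P_n=\frac1n\sum_{i\le n}\delta_{\xi_i}$, where $\xi_1,\xi_2,\dots$ are i.i.d. with law $P$.

Kara and Yüksel [13] gave conditions under which $J^*(P_n)\to J^*(P)$, and examples in which this fails. In one example, $P_n\to P$ setwise and $J^*(P_n)\to1/18$, while $J^*(P)=1/16$. We ask what such incorrect limits mean and how far off they can be.

**Problem P1: The limits of the optimal cost.** For an arbitrary channel, what is the limit of $J^*(\hat P_n)$? Which numbers are limits of $J^*(P_n)$ along setwise convergent sequences?

**Problem P2: The limits of the designed policies.** What problem does a policy designed for $\hat P_n$ solve in the limit, and what does it cost in the true system?

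**Problem P3: Finite samples.** What does $J^*(\hat P_n)$ measure for a fixed $n$?

The three answers have a common form. An approximate prior can act as a codebook, and its optimal controller decodes the initial state as soon as the observations allow. The design therefore solves the true problem with $X_0$ disclosed at a stopping time. That time does not depend on the cost.

Section 2 answers P1 (Theorems 2.4 and 2.5), and Section 3 answers P2 (Theorem 3.1). Section 4 gives two-sided bounds for P3 when $\mathbb U$ is finite (Theorem 4.1).

### 1.2. Literature review

For bounded costs, [13] proves continuity of $J^*$ in total variation. It also proves continuity under weak convergence, and hence empirical consistency, when $Q$ is continuous in total variation, $\mathcal T$ is weakly continuous and $c$ is continuous. The same channel condition is used in the recent study [6]. Other continuity and semicontinuity results concern channels [23], information structures [11] and the minimum mean-square error [8, 22]. These works give sufficient conditions and counterexamples. To our knowledge, the limits have not been identified when the conditions fail, even for a single stage. For several stages our assumptions and those of [13] are not comparable: we ask more in the action, and nothing in the state or the channel.

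In sampling-based planning, Sunberg and Kochenderfer [21] observed that unweighted particle methods with continuous observations behave as if the state became known after one step. Lim et al. [15] bound the error of weighted particle approximations under a uniform bound on likelihood ratios. These schemes also sample the noise, whereas we change only the prior. For denoising with an empirical prior, a memorization transition has been described in the study of diffusion models [2], and located where mutual information equals $\log n$ [12]. Section 4 gives a non-asymptotic counterpart for controlled systems. Its proof adapts threshold decoding with feedback [18] and the truncation and concentration arguments of soft covering and importance sampling [4, 5, 10].

The decompositions in Section 2 have a history in operator theory. The representable operators and the Dunford–Pettis operators on $L^1$ form bands; see Bourgain [3] and Liu [16]. Our two exceptional sets correspond to the parts of $f\mapsto E[f(X)|Y]$ outside these bands. For convolution operators on the circle, the two classes correspond to absolutely continuous and to Rajchman measures, a result of Costé (see [7]). For the structure of Rajchman measures, see Lyons [17]. We prove directly what we need from this theory. The main new step is Lemma 2.2, which shows that a setwise perturbation of the prior can transmit any finite message over the whole non-Dunford–Pettis part. It combines classical Riesz products with the idea behind the oscillating counterexamples of [13, 23].

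### 1.3. Disclosure times and some supporting results

**Definition 1.1.** An *informed policy* $\kappa$ is a sequence of Borel maps $U_t=\kappa_t(X_0,Y_{[0,t]})$. A *disclosure time* has the form
$$\tau=\inf\{t:(X_0,Y_{[0,t]},U_{[0,t-1]})\in S_t\}$$
for Borel sets $S_t$, with $\inf\emptyset=\infty$. The informed policy $\gamma\oplus_\tau\kappa$ uses $\gamma_t$ for $t<\tau$ and $\kappa_t$ for $t\ge\tau$. For a prior $P'$, put
$$J^\tau(P',\gamma)=\inf_\kappa J(P',\gamma\oplus_\tau\kappa),\qquad V^\tau(P')=\inf_{\gamma\in\Gamma}J^\tau(P',\gamma).$$

Clearly $J^\tau\le J$ and $V^\tau\le J^*$.

Suppose that two informed policies choose the same actions before a stopping time $\sigma$ of the filtration of $(X_0,Y_{[0,t]})$. Driving both systems with the same noise gives
$$|J(P',\kappa)-J(P',\kappa')|\le C\,E_{P'}^\kappa[\beta^\sigma],\qquad\beta^\infty:=0.\tag{1.1}$$

Let $K_t^u(\cdot|x)$ be the law of $Y_{[0,t]}$ when $X_0=x$ and the deterministic actions $u=(u_0,u_1,\dots)$ are applied. It depends only on $u_{[0,t-1]}$. If $\kappa$ takes finitely many values, the product form of the path law gives
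$$\Pr\nolimits_x^\kappa(Y_{[0,t]}\in dy,\ U_{[0,t]}=u)=1_{D_x(\kappa,u)}(y)\,K_t^u(dy|x),\tag{1.2}$$
where $D_x(\kappa,u)=\{y:\kappa_s(x,y_{[0,s]})=u_s\text{ for all }s\le t\}$. For $\gamma\in\Gamma$ we drop the subscript $x$.

Fix a countable dense set $\mathbb U_\infty\subset\mathbb U$ and a probability $\rho$ on it that charges every point. Define the reference channels
$$K_t=\sum_{u\in\mathbb U_\infty^t}\rho^{\otimes t}(u)K_t^u,\qquad K_0=Q.$$
Choose finite sets $\mathbb U_m\subset\mathbb U_\infty$ with Borel nearest-point maps $q_m:\mathbb U\to\mathbb U_m$ such that $d(u,q_mu)<1/m$. Put $b_m=1/\min_{\mathbb U_m}\rho$. By (1.2), every $\mathbb U_m$-valued informed policy satisfies
$$\Pr\nolimits_x^\kappa(Y_{[0,t]}\in\cdot)\le b_m^t\,K_t(\cdot|x).\tag{1.3}$$

The next two lemmas are versions of standard facts on action quantization (compare [19]) and dynamic programming. They are proved in the appendix.

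**Lemma 1.1.** *There are uniformly bounded Borel functions $e_m\to0$ on $\mathbb X$ such that*
$$|J(P',\kappa)-J(P',q_m\kappa)|\le\int e_m\,dP'$$
*for all priors $P'$ and informed policies $\kappa$. Moreover, $\Pr_x^\kappa(Y_{[0,t]}\in\cdot)\ll K_t(\cdot|x)$ for all $x$, $\kappa$ and $t$.*

**Lemma 1.2.** *Let $\mathbb U$ be finite. There are Borel functions $v$ and $A_t$ with values in $[0,C]$ such that, for all $P'$, $\gamma$ and $\tau$,*
$$J^\tau(P',\gamma)=\int v\,dP'+\sum_{t\ge0}\beta^tE_{P'}^\gamma\big[1_{\{t<\tau\}}A_t(X_0,Y_{[0,t]},U_{[0,t]})\big].$$

We also use two classical theorems. Averages of i.i.d. integrable random elements of a separable Banach space converge almost surely in norm to their mean [14]. A weakly convergent sequence in $L^1$ of a probability measure is uniformly integrable [7].

## 2. Limits of the Optimal Cost under Convergence of Priors

### 2.1. Single-stage setup

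We begin with one use of a channel $K$ from $\mathbb X$ to a standard Borel space $\mathbb H$. Let $\mu=PK$ be the joint law of input and output, and let $\nu$ be the law of the output. The unit ball of $L^\infty(\mu)$ is compact and metrizable in the weak\* topology. We write $\rightharpoonup$ for weak\* convergence. For functions of $x$ alone, this is the same as weak\* convergence in $L^\infty(P)$.

**Definition 2.1.**

(i) The *singular set* $S^{\rm emp}$ is a $P\otimes\nu$-null Borel set off which $\mu\ll P\otimes\nu$.

(ii) A function $r\in L^\infty(\mu)$ is a *resonance* if there are Borel functions $f_n:\mathbb X\to[-1,1]$ and $g_n:\mathbb H\to[-1,1]$ with
$$f_n\rightharpoonup0,\qquad f_n(x)g_n(y)\rightharpoonup r(x,y).$$
The *resonant set* $S^{\rm set}$ is the $\mu$-essential union of the sets $\{r\ne0\}$ over all resonances.

Both sets are unique up to $\mu$-null sets, and countably many resonances suffice in (ii).

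Suppose a measure $\lambda\le\mu$ has a density with respect to $P\otimes\psi$, for some $\sigma$-finite $\psi$. Dividing by the marginal density shows that $\lambda\ll P\otimes\nu$, so $\lambda(S^{\rm emp})=0$.

Let $k$ be the density of $\mu$ with respect to $P\otimes\nu$ off $S^{\rm emp}$. For bounded $\phi$ vanishing on $S^{\rm emp}$, and $f_n,g_n$ as in (ii), dominated convergence gives
$$\Big|\int\phi f_ng_n\,d\mu\Big|\le\int\Big|\int f_n(x)\phi(x,y)k(x,y)P(dx)\Big|\,\nu(dy)\to0.$$
Hence $S^{\rm set}\subset S^{\rm emp}$ up to a null set.

Off these sets, the channel turns convergence of priors into convergence in total variation.

**Lemma 2.1.** *For a bounded Borel $\phi$ on $\mathbb X\times\mathbb H$, let $\Phi(P')$ be the signed measure $B\mapsto\int_{\mathbb X\times B}\phi\,d(P'K)$.*

*(i) If $\phi=0$ on $S^{\rm emp}$, then $\|\Phi(\hat P_n)-\Phi(P)\|\to0$ almost surely.*

*(ii) If $\phi=0$ on $S^{\rm set}$ and $P_n\to P$ setwise, then $\|\Phi(P_n)-\Phi(P)\|\to0$.*

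*Proof.* (i) For $P$-almost every $x$, we have $\phi(x,y)K(dy|x)=\phi(x,y)k(x,y)\nu(dy)$. The densities $(\phi k)(\xi_i,\cdot)$ are i.i.d. bounded elements of the separable space $L^1(\nu)$. Their mean is the density of $\Phi(P)$, so the strong law applies.

(ii) Extend $\Phi$ linearly to signed measures. First let $f_n\rightharpoonup0$ with $|f_n|\le1$. Choose sign functions $g_n$ such that $\|\Phi(f_nP)\|=\int\phi f_ng_n\,d\mu$. Every weak\* limit point $r$ of $f_ng_n$ is a resonance, so $\phi r=0$ almost everywhere. Thus $\|\Phi(f_nP)\|\to0$.

Now take Lebesgue decompositions $P_n=p_nP+P_n^\perp$. One $P$-null set carries all the $P_n^\perp$, so $\|P_n^\perp\|\to0$. Therefore $p_n\to1$ weakly in $L^1(P)$. By uniform integrability,
$$\eta(b):=\sup_n\|(p_n-b)^+\|_1\to0\qquad(b\to\infty).$$

Take a subsequence that realizes $\limsup_n\|\Phi(P_n)-\Phi(P)\|$. For fixed $b$, refine it so that $p_n\wedge b\rightharpoonup p$. Then $\|1-p\|_1\le\eta(b)$. So $p_n-1$ is within $2\eta(b)$ in $L^1$ of the bounded weak\* null sequence $p_n\wedge b-p$. The upper limit is thus at most $2\|\phi\|_\infty\eta(b)$. Let $b\to\infty$. ∎

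On the resonant set the opposite happens. Any nonzero resonance, however weak, can be amplified until the output reveals a prescribed finite description of the input.

**Lemma 2.2.** *Let $\alpha:\mathbb X\to\{1,\dots,M\}$ be Borel and let $\varepsilon>0$. There are priors $P_n\to P$ setwise, with uniformly bounded densities $dP_n/dP$, and Borel decoders $d_n:\mathbb H\to\{0,\dots,M\}$ such that*
$$\limsup_n\,(P_nK)\big\{(x,y):d_n(y)\ne\alpha(x)1_{S^{\rm set}}(x,y)\big\}\le\varepsilon.$$

*Proof.* *Step 1: choice of resonances.* In Definition 2.1 we may also require $g_n\rightharpoonup0$ without changing $S^{\rm set}$. Indeed, pass to a subsequence with $g_n\rightharpoonup g$ and replace $g_n$ by $(g_n-g)/2$. This replaces $r$ by $r/2$.

Choose such resonances $r_j=\lim_nf_n^jg_n^j$, $j\le L$, and $\delta>0$ so that
$$\mu\big(S^{\rm set}\cap\{\max_j|r_j|<2\delta\}\big)<\varepsilon/2.\tag{2.1}$$
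Fix $N$ with $4ML/(N\delta^2)<\varepsilon/2$.

*Step 2: decoupling.* To each triple $\lambda=(i,j,k)$ with $i\le M$, $j\le L$ and $k\le N$, attach an index $n_\lambda$. Put $f_\lambda=f^j_{n_\lambda}$ and $g_\lambda=g^j_{n_\lambda}$. Consider the finitely many products
$$\prod_\lambda w_\lambda,\qquad w_\lambda\in\{1,\ f_\lambda,\ g_\lambda,\ f_\lambda g_\lambda\}.$$
Let the indices tend to infinity one after another, in a fixed order. Multiplication by a fixed bounded function is weak\* continuous. Hence the iterated limit of each product is obtained by substituting, factor by factor,
$$1\mapsto1,\qquad f_\lambda\mapsto0,\qquad g_\lambda\mapsto0,\qquad f_\lambda g_\lambda\mapsto r_j.\tag{2.2}$$

The tuple of these limits lies in the weak\* closure of the tuples of products. By metrizability, all the products converge to their limits along a single sequence of index vectors. We index this sequence by $n$ and suppress $n$ in the notation.

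*Step 3: the priors.* Put
$$F(x)=\sum_{i=1}^M1_{\{\alpha(x)=i\}}\prod_{j,k}\big(1+f_{ijk}(x)\big).$$
Then $0\le F\le2^{LN}$, and $F\rightharpoonup1$ by (2.2). After discarding finitely many terms, the priors $P_n=FP/\int F\,dP$ have uniformly bounded densities and converge setwise to $P$.

*Step 4: the decoders.* Put $G_{ij}(y)=\frac1N\sum_kg_{ijk}(y)$. Fix $i,j$ and let $\zeta_k=g_{ijk}-1_{\{\alpha=i\}}r_j$. We claim that $F\zeta_k\zeta_{k'}\rightharpoonup0$ for $k\ne k'$.

On each level set of $\alpha$, this function is a product of factors indexed by $\lambda$, and (2.2) applies to it by linearity. On $\{\alpha=i\}$, the factor with index $(i,j,k)$ is $(1+f_{ijk})(g_{ijk}-r_j)$, which (2.2) sends to $r_j-r_j=0$. On the other level sets that factor is $g_{ijk}$, which is also sent to $0$. This proves the claim. Since $|\zeta_k|\le2$, it follows that
$$\limsup_n\int\big(G_{ij}-1_{\{\alpha=i\}}r_j\big)^2\,d(P_nK)\le4/N.\tag{2.3}$$

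Let $d_n(y)=i$ if $i$ is the only index with $\max_j|G_{ij}(y)|\ge\delta$. Otherwise let $d_n(y)=0$. Outside the set in (2.1), the decoder is correct almost everywhere on the event that $|G_{ij}-1_{\{\alpha=i\}}r_j|<\delta$ for all $i,j$. By (2.3) and Chebyshev's inequality, the upper limit of the error probability is at most $\varepsilon/2+4ML/(N\delta^2)<\varepsilon$. ∎

### 2.2. Multi-stage and infinite-horizon discounted setup

Let $S_t^{\rm emp}$ and $S_t^{\rm set}$ be the singular and resonant sets of $\mu_t=PK_t$, and let $\nu_t$ be the output law. Define
$$\tau_{\rm emp}=\inf\{t:(X_0,Y_{[0,t]})\in S_t^{\rm emp}\},\qquad\tau_{\rm set}=\inf\{t:(X_0,Y_{[0,t]})\in S_t^{\rm set}\}.$$
These times are built from the true prior $P$. They stay fixed when the first argument of $J^\tau$ varies. Write
$$V_{\rm emp}=V^{\tau_{\rm emp}}(P),\qquad V_{\rm set}=V^{\tau_{\rm set}}(P).$$

The sets depend only on the null sets of $\mu_t$. By Lemma 1.1, the two values therefore do not depend on $\mathbb U_\infty$, on $\rho$, or on the versions chosen. Also,
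$$V_{\rm emp}\le V_{\rm set}\le J^*(P).$$

**Proposition 2.3.** *We have $\sup_{\gamma\in\Gamma}|J^\tau(P_n,\gamma)-J^\tau(P,\gamma)|\to0$ in each of the following cases:*

*(i) $\tau=\tau_{\rm emp}$ and $P_n=\hat P_n$, almost surely;*

*(ii) $\tau=\tau_{\rm set}$ and $P_n\to P$ setwise.*

*Proof.* Let $J_m^\tau$ be defined with the action set $\mathbb U_m$ and the same $\tau$. Since $\tau$ is a function of $X_0$ and the observations only, $q_m(\gamma\oplus_\tau\kappa)=q_m\gamma\oplus_\tau q_m\kappa$. Lemma 1.1 gives
$$|J^\tau(P',\gamma)-J_m^\tau(P',q_m\gamma)|\le\int e_m\,dP'.$$
In both cases $\int e_m\,dP_n\to\int e_m\,dP$, and this limit vanishes as $m\to\infty$. It therefore suffices to treat $J_m^\tau$ for fixed $m$.

Apply Lemma 1.2 to that model. For $u\in\mathbb U_m^{t+1}$, put
$$\phi_{t,u}(x,y)=1_{\{t<\tau\}}\,A_t(x,y,u)\,\frac{dK_t^u(\cdot|x)}{dK_t(\cdot|x)}(y),$$
using a jointly Borel version of the derivative bounded by $b_m^t$. This function is bounded. It vanishes on $S_t^{\rm emp}$ in case (i) and on $S_t^{\rm set}$ in case (ii).

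Let $\Phi_{t,u}$ be the corresponding map of Lemma 2.1 for the channel $K_t$. By (1.2), for every $T$ and every $\mathbb U_m$-valued $\gamma$,
$$|J_m^\tau(P_n,\gamma)-J_m^\tau(P,\gamma)|\le\Big|\int v\,d(P_n-P)\Big|+\sum_{t\le T}\sum_u\|\Phi_{t,u}(P_n)-\Phi_{t,u}(P)\|+C^2\beta^{T+1}.$$
Let $n\to\infty$ using Lemma 2.1, and then let $T\to\infty$. In case (i), only countably many null events have been excluded. ∎

#### 2.2.1. Empirical priors

**Theorem 2.4.** *Under Assumption 1.1, for every prior $P$ and every channel $Q$,*
$$J^*(\hat P_n)\to V_{\rm emp}\qquad\text{almost surely.}$$

*Proof.* Let $\tau=\tau_{\rm emp}$, and let $S_t(x)$ be the section of $S_t^{\rm emp}$ at $x$. For $i\ne j$, both $\nu_t(S_t(\xi_i))$ and $K_t(S_t(\xi_i)|\xi_j)$ have expectation $(P\otimes\nu_t)(S_t^{\rm emp})=0$. Fix a sample sequence for which all of these numbers vanish.

Given $n$, $\gamma$ and $\kappa$, define $\gamma'\in\Gamma$ as follows. It follows $\gamma$ until the first $t$ at which $Y_{[0,t]}\in S_t(\xi_i)$ for some $i\le n$. From that time on it follows $\kappa(\xi_i,\cdot)$, for the least such $i$.

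If $X_0=\xi_j$, Lemma 1.1 shows that the sets $S_t(\xi_i)$ with $i\neq j$ are almost surely never entered. If $X_0\sim P$, the same holds for all $i$. Hence, by (1.1),
$$J(\hat P_n,\gamma')=J(\hat P_n,\gamma\oplus_\tau\kappa),\qquad J(P,\gamma')=J(P,\gamma).\tag{2.4}$$
The first identity and $V^\tau\le J^*$ give $J^*(\hat P_n)=V^\tau(\hat P_n)$ for every $n$. Proposition 2.3(i) completes the proof. ∎

#### 2.2.2. Setwise convergence

**Theorem 2.5.** *Let Assumption 1.1 hold, and let $P$ and $Q$ be arbitrary.*

*(i) If $P_n\to P$ setwise, then*
$$V_{\rm set}\le\liminf_nJ^*(P_n)\le\limsup_nJ^*(P_n)\le J^*(P).$$

*(ii) Every $\bar J\in(V_{\rm set},J^*(P)]$ is the limit of $J^*(P_n)$ for some priors $P_n\to P$ setwise with uniformly bounded densities $dP_n/dP$.*

*Proof.* (i) Let $\tau=\tau_{\rm set}$. By Proposition 2.3(ii), $J^*(P_n)\ge V^\tau(P_n)\to V_{\rm set}$. As in [13], the upper bound holds because $J(P_n,\gamma)\to J(P,\gamma)$ for each fixed $\gamma$.

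(ii) Fix $\varepsilon>0$ with $V_{\rm set}+5\varepsilon<\bar J$. By Lemma 1.1, there are $m$ and $\mathbb U_m$-valued policies $\gamma,\kappa$ with
$$J(P,\gamma\oplus_\tau\kappa)<V_{\rm set}+\varepsilon.$$
Choose $T$ with $C\beta^{T+1}<\varepsilon$.

One sequence of priors must serve all times up to $T$, so we combine these times into one channel. Let $\mathbb H$ be the disjoint union of the spaces $\mathbb Y^{t+1}$, $t\le T$, and let $K=\frac1{T+1}\sum_{t\le T}K_t$. A resonance of $PK$ restricts to a resonance on each component, and a resonance on a component extends by zero. Thus the resonant set of $PK$ is the disjoint union of the sets $S_t^{\rm set}$.

Put $C'=C(T+1)b_m^T$. Suppose two $\mathbb U_m$-valued informed policies agree at all times $t\le T$ before $(X_0,Y_{[0,t]})$ first enters a set $E\subset\mathbb X\times\mathbb H$. By (1.1) and (1.3), their costs under any prior $P'$ differ by at most
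$$C'\,(P'K)(E)+\varepsilon.\tag{2.5}$$

Regard $(\kappa_t)_{t\le T}$ as a finite-valued map on $\mathbb X\times\mathbb H$. Borel sets can be approximated in measure by finite unions of rectangles. So there are Borel maps $\alpha:\mathbb X\to\{1,\dots,M\}$ and $\bar\kappa:\{1,\dots,M\}\times\mathbb H\to\mathbb U_m$ such that $\kappa'(x,y)=\bar\kappa(\alpha(x),y)$ satisfies $(PK)\{\kappa\ne\kappa'\}<\varepsilon/C'$. Extend $\bar\kappa$ by a constant action after time $T$. By (2.5),
$$J(P,\gamma\oplus_\tau\kappa')<V_{\rm set}+3\varepsilon.$$

Apply Lemma 2.2 to $K$ and $\alpha$, with error $\varepsilon/C'$. Let $\gamma^n\in\Gamma$ follow $\gamma$ until the first $t\le T$ with $d_n(Y_{[0,t]})=i\ne0$, and follow $\bar\kappa(i,\cdot)$ from that time on. Up to time $T$, this policy agrees with $\gamma\oplus_\tau\kappa'$ before the first decoding error. By (2.5) and setwise convergence,
$$\limsup_nJ^*(P_n)\le\limsup_nJ(P_n,\gamma^n)\le J(P,\gamma\oplus_\tau\kappa')+2\varepsilon<\bar J.$$

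Finally, $\theta\mapsto J^*((1-\theta)P+\theta P_n)$ is Lipschitz on $[0,1]$. For large $n$ it therefore equals $\bar J$ at some $\theta_n$. The priors $(1-\theta_n)P+\theta_nP_n$ have the required properties. ∎

We make no claim about whether the endpoint $V_{\rm set}$ is attained.

### 2.3. Evaluation of the limits

**Example 2.1.** Consider the setwise counterexample of [13]. There $\beta=0$, all spaces are $[0,1]$, $P$ is uniform, $c(x,u)=(x-u)^2$ and $Q(\cdot|x)=\frac12\delta_x+\frac12P$.

The singular set is the diagonal. Taking $f_n=g_n$ to be the Rademacher functions shows that the indicator of the diagonal is a resonance. Hence
$$V_{\rm emp}=V_{\rm set}=\tfrac12\cdot\tfrac1{12}=\tfrac1{24}.$$
So every number in $(1/24,1/16]$ is a setwise limit, including the value $1/18$ found in [13], and nothing below $1/24$ is. Empirical priors give exactly $1/24$. ⋄

Theorem 2.4 gives an exact criterion for consistency of the single-stage optimal cost.

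**Corollary 2.6.** *Let $\beta=0$ and fix $P$ and $Q$. The following are equivalent.*

*(i) $J^*(\hat P_n)\to J^*(P)$ almost surely, for every $\mathbb U$ and $c$ satisfying Assumption 1.1.*

*(ii) For $\nu_0$-almost every $y$, the posterior $\pi_y$ is absolutely continuous with respect to $P$ or is a point mass.*

*Proof.* The parts $\pi_y^a$ and $\pi_y^s$ of $\pi_y$ off and on $S_0^{\rm emp}$ form its Lebesgue decomposition with respect to $P$. We have
$$V_{\rm emp}=\int\Big[\min_u\int c(x,u)\,\pi_y^a(dx)+\int\min_uc(x,u)\,\pi_y^s(dx)\Big]\nu_0(dy).$$
The bracket is at most $\min_u\int c(x,u)\pi_y(dx)$, whose integral is $J^*(P)$. Under (ii) the two integrands are equal, which gives (i).

Conversely, take $\mathbb U=\{0,1\}$, $c(x,0)=q$ and $c(x,1)=1_A(x)$. With $h=1_A-q$, equality of the integrands reads
$$|\pi_y(h)|=|\pi_y^a(h)|+\pi_y^s(|h|).$$
Under (i), for almost every $y$ this holds for all $A$ in a countable generating algebra and all rational $q\in[0,1]$. By continuity it holds for all $q\in[0,1]$. If $\pi_y$ is not a point mass, choose $A$ with $q:=\pi_y(A)\in(0,1)$. The left side vanishes and $|h|>0$, so $\pi_y^s=0$. ∎

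A finite measure on $\mathbb R^d$ is *Rajchman* if its Fourier transform vanishes at infinity.

**Proposition 2.7.** *Let $Y=X+W$ in $\mathbb R^d$, where $X$ has a density $p$ and $W\sim\eta$ is independent of $X$. Let $E_0$ be a Lebesgue-null set carrying the singular part of $\eta$. There is a Borel set $R$ such that $\eta|_E$ is Rajchman exactly when $\eta(E\setminus R)=0$. Moreover,*
$$S^{\rm emp}=\{y-x\in E_0\},\qquad S^{\rm set}=\{y-x\notin R\}.$$

*Proof.* The set $\{y-x\in E_0\}$ is $P\otimes\nu$-null because $P$ has a density. Off this set, $\mu$ has a density with respect to the product of $P$ and Lebesgue measure. This identifies $S^{\rm emp}$.

Consider all weak\* limits $\chi$ in $L^\infty(\eta)$ of sequences $e^{i\theta_n\cdot w}$ with $|\theta_n|\to\infty$. Let $R^c$ be the essential union of the sets $\{\chi\ne0\}$. If $\eta(E\setminus R)=0$, weak\* compactness shows that $\eta|_E$ is Rajchman. If $\eta|_E$ is Rajchman, then $\int_E\chi(w)e^{i\theta\cdot w}\eta(dw)=0$ for all $\theta$, so every $\chi$ vanishes on $E$. Thus $R$ has the stated property.

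The function $e^{i\theta_n\cdot(y-x)}$ is a linear combination of four products $f_n(x)g_n(y)$ of sines and cosines. Here $f_n\rightharpoonup0$ by the Riemann–Lebesgue lemma. Passing to a subsequence shows that $\chi(y-x)$ is a linear combination of resonances. Hence $\{y-x\notin R\}\subset S^{\rm set}$.

For the reverse inclusion, let $\eta'=\eta|_R$ and let $f_n\rightharpoonup0$ with $|f_n|\le1$. We claim that $\|(f_np)*\eta'\|_1\to0$. Truncating $p$ causes an error that is small uniformly in $n$, so we may assume $p\in L^1\cap L^2$. The Fourier transforms of $f_np$ are then bounded in $L^2$ and $L^\infty$ and tend to zero pointwise. Since $\eta'$ is Rajchman, Plancherel's theorem gives $(f_np)*\eta'\to0$ in $L^2$. Domination by $p*\eta'$ gives convergence in $L^1$.

For a resonance $r=\lim f_ng_n$ and Borel sets $A,B$, it follows that
$$\int_{A\times B}1_R(y-x)\,r\,d\mu=\lim_n\int_Bg_n\cdot\big((1_Af_np)*\eta'\big)\,dy=0.$$
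Thus $r=0$ almost everywhere on $\{y-x\in R\}$. ∎

The two limits can therefore differ, and the difference can depend on arithmetic.

**Example 2.2.** Let $\beta=0$, $\mathbb X=\mathbb U=[0,1]$ and $c(x,u)=(x-u)^2$, with $P$ uniform. Let
$$Y=X+\sum_{k\ge1}\epsilon_k\lambda^k,\qquad0<\lambda<\tfrac12,$$
with independent fair signs $\epsilon_k$. The posteriors are nonatomic, so $J^*(P)>0$. The noise law $\eta$ is singular, so $J^*(\hat P_n)\to0$ almost surely.

By theorems of Erdős and Salem [9, 20], $\eta$ fails to be Rajchman exactly when $1/\lambda$ is a Pisot number. This means an algebraic integer greater than one whose other conjugates lie in the open unit disc.

Flipping one sign preserves $\eta$ and acts by a translation on each of two pieces of its support. Translations preserve the Rajchman property, so $R$ is invariant under such flips up to null sets. The zero–one law gives $\eta(R)\in\{0,1\}$. Therefore
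$$V_{\rm set}=\begin{cases}0&\text{if }1/\lambda\text{ is a Pisot number},\\ J^*(P)&\text{otherwise.}\end{cases}$$
For $\lambda=1/3$, setwise convergent priors can produce any limit in $(0,J^*(P)]$. For $\lambda=3/10$, they always produce $J^*(P)$. ⋄

**Example 2.3.** Consider the linear system
$$X_{t+1}=FX_t+GU_t+W_t,\qquad Y_t=HX_t+W_t',$$
with independent centered Gaussian noises, possibly degenerate. Let $\mathbb U$ be finite and let $P$ have a density. Under deterministic actions,
$$Y_{[0,t]}=O_tX_0+a_t(u)+N_t,$$
where $N_t$ is centered Gaussian with covariance $\Sigma_t$. We claim that
$$\tau_{\rm emp}=\tau_{\rm set}=t_0:=\inf\{t:\operatorname{ran}O_t\not\subset\operatorname{ran}\Sigma_t\}.$$

For $t<t_0$ we have $K_t(\cdot|x)\ll K_t(\cdot|0)$, so the singular set is null. At $t=t_0$, choose $z\in\ker\Sigma_t$ with $O_t^\top z\ne0$. For each $u$, put
$$f_n(x)=\cos(nz\cdot O_tx),\qquad g_n(y)=\cos\big(nz\cdot(y-a_t(u))\big).$$
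Then $f_n\rightharpoonup0$, while $f_ng_n=f_n^2\rightharpoonup1/2$ under $PK_t^u$. So the resonant set has full measure.

Thus, once the observations determine one nonzero linear functional of $X_0$, the limiting problem treats all of $X_0$ as known. ⋄

**Remark 2.1.** In Theorem 2.4, total variation continuity in the action cannot be replaced by weak continuity. Let $\beta>0$ and $\mathbb U=[0,1]^{\mathbb N}$. Let $X_0$ be uniform on $[0,1]$, and let $X_t=(X_0,U_0)$ for $t\ge1$. Set $Y_0=0$, and for $t\geq 1$ let $Y_t$ indicate whether $X_0$ is a coordinate of $U_0$. The cost is the squared distance from $X_0$ to the first coordinate of the current action.

The observations are binary, so the singular sets are null and $V_{\rm emp}=J^*(P)=C/12$. A design for $\hat P_n$ can, however, list the samples lying in $[0,1/2]$ among the later coordinates of $U_0$. This gives $\limsup_nJ^*(\hat P_n)\le1/12+\beta C/48<C/12$.

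## 3. Robustness

We now apply the designed policies to the true system. Call a sequence $\gamma_n$ *asymptotically optimal* for $P_n$ if $J(P_n,\gamma_n)-J^*(P_n)\to0$.

**Theorem 3.1.** *Let Assumption 1.1 hold and let $\tau=\tau_{\rm emp}$. Almost surely, both of the following hold.*

*(i) Every asymptotically optimal sequence $\gamma_n$ for $\hat P_n$ satisfies $J^\tau(P,\gamma_n)\to V_{\rm emp}$.*

*(ii) Whenever $J^\tau(P,\gamma_n)\to V_{\rm emp}$, there is an asymptotically optimal sequence $\gamma_n'$ for $\hat P_n$ with $J(P,\gamma_n')=J(P,\gamma_n)$ for all $n$.*

*In particular, the largest value of $\limsup_nJ(P,\gamma_n)$ over asymptotically optimal sequences is almost surely*
$$\lim_{\varepsilon\downarrow0}\ \sup\{J(P,\gamma):J^\tau(P,\gamma)\le V_{\rm emp}+\varepsilon\}.$$

*Proof.* (i) By Proposition 2.3 and Theorem 2.4,
$$V_{\rm emp}\le J^\tau(P,\gamma_n)=J^\tau(\hat P_n,\gamma_n)+o(1)\le J(\hat P_n,\gamma_n)+o(1)\to V_{\rm emp}.$$

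(ii) Choose $\kappa_n$ with $J(\hat P_n,\gamma_n\oplus_\tau\kappa_n)\le J^\tau(\hat P_n,\gamma_n)+1/n$, and take $\gamma_n'$ from (2.4). Then $J(P,\gamma_n')=J(P,\gamma_n)$. By Proposition 2.3, $J(\hat P_n,\gamma_n')\to V_{\rm emp}$, which is the limit of $J^*(\hat P_n)$.

The last assertion follows from (i) and (ii). ∎

**Example 3.1.** In Example 2.1, take $Q(\cdot|x)=\theta\delta_x+(1-\theta)P$ with $0<\theta<1$. Then
$$J^\tau(P,\gamma)=(1-\theta)\Big(\frac1{12}+\int_0^1\big(\gamma(y)-\tfrac12\big)^2dy\Big).$$
Almost surely, every asymptotically optimal sequence therefore converges to the constant $1/2$ in $L^2$, and
$$J^*(\hat P_n)\to\frac{1-\theta}{12},\qquad J^*(P)=\frac{1-\theta^2}{12},\qquad J(P,\gamma_n)\to\frac1{12}.$$
The design predicts a cost below the optimum and, in the limit, ignores the sensor. This happens however close $\theta$ is to one, and however ties are broken. ⋄

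**Corollary 3.2.** *Let Assumption 1.1 hold.*

*(i) If every $S_t^{\rm emp}$ is null, then almost surely $J^*(\hat P_n)\to J^*(P)$, and $J(P,\gamma_n)\to J^*(P)$ for all asymptotically optimal $\gamma_n$.*

*(ii) If every $S_t^{\rm set}$ is null, the same conclusions hold for every sequence $P_n\to P$ setwise.*

*Both hypotheses hold for every $P$ if one $\sigma$-finite measure $\psi$ dominates all the measures $Q(\cdot|x)$.*

*Proof.* Take the null sets to be empty. Then $J^\tau=J$, and Proposition 2.3 gives convergence of the costs uniformly over $\Gamma$. If $\psi$ dominates $Q$, then $\mu_t\ll P\otimes\psi^{\otimes(t+1)}$, so both sets are null. ∎

For example, the corollary covers all quantizers, although continuity under weak convergence can fail for them [13].

## 4. Implications for Empirical Learning with Finitely Many Samples

Dominated channels cause no error in the limit, but disclosure still governs the error at a fixed sample size.

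Let $\mathbb U$ be finite. Then $J^*$ is a measurable function of the prior, since the infimum can be taken over a fixed countable set of policies. Let $\nu_t^u$ be the output law of $PK_t^u$. Let $\ell_t^u(x,y)$ be the density of $PK_t^u$ with respect to $P\otimes\nu_t^u$ off its singular set, and $+\infty$ on that set. Thus $\log\ell_t^u$ is the information density between $X_0$ and $Y_{[0,t]}$. For $a>0$, define
$$\tau_a=\inf\big\{t:\ell_t^{U_{[0,t-1]}}(X_0,Y_{[0,t]})>a\big\},\qquad V_a=V^{\tau_a}(P).$$
By Lemma 1.2, $V_a$ is nondecreasing in $a$.

**Theorem 4.1.** *Let $\mathbb U$ be finite. For all $P$, $Q$, $\mathcal T$, all Borel costs with values in $[0,1]$, and all $n\ge1$ and $L\ge1$,*
$$V_{n/L}-2C^{5/2}\sqrt{\frac{\log(2|\mathbb U|)}L}\ \le\ E\,J^*(\hat P_n)\ \le\ V_{Ln}+\frac CL.$$

The two disclosure thresholds are $\log n\mp\log L$ in information density. The error terms depend only on $L$, $\beta$ and $|\mathbb U|$.

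*Proof.* *Upper bound.* Fix $a$, $\gamma$ and $\kappa$. Let $\sigma(x)$ be the first $t$ with $\ell_t^u(x,Y_{[0,t]})>a$, where $u$ is the action sequence prescribed by $\gamma$. Let $\gamma'\in\Gamma$ follow $\gamma$ before $\min_{i\le n}\sigma(\xi_i)$, and then follow $\kappa(\xi_i,\cdot)$ for the least minimizing $i$.

Suppose $X_0=\xi_j$. Then $\gamma'$ agrees with $\gamma\oplus_{\tau_a}\kappa$ unless the minimum is finite and attained by some $i\ne j$. In that case both policies follow $\gamma$ before that time. By (1.1),
$$J(\delta_{\xi_j},\gamma')\le J(\delta_{\xi_j},\gamma\oplus_{\tau_a}\kappa)+C\sum_{i\ne j}E_{\xi_j}^\gamma\big[\beta^{\sigma(\xi_i)}\big].$$

Let $E_{t,u}=\{(x,y):y\in D(\gamma,u),\ \sigma(x)=t\}$. On this set $\ell_t^u>a$. By (1.2) and the independence of $\xi_i$ and $\xi_j$,
$$E\big[\Pr\nolimits_{\xi_j}^\gamma(\sigma(\xi_i)=t)\big]=\sum_u(P\otimes\nu_t^u)(E_{t,u})\le\frac1a\sum_u(PK_t^u)(E_{t,u})=\frac1a\Pr\nolimits_P^\gamma(\tau_a=t).$$
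Average over $j$ and the sample, and take the infimum over $\kappa$. This gives
$$E\,J^*(\hat P_n)\le J^{\tau_a}(P,\gamma)+\frac{Cn}a\,E_P^\gamma[\beta^{\tau_a}].\tag{4.1}$$
Now put $a=Ln$ and take the infimum over $\gamma$.

*Lower bound.* Since $J^*\ge V^{\tau_a}$, Lemma 1.2 gives
$$J^*(\hat P_n)\ge V_a+\int v\,d(\hat P_n-P)-C\sum_t\beta^t\Delta_t,\tag{4.2}$$
where
$$\Delta_t=C^{-1}\sup_\gamma\big|E_{\hat P_n}^\gamma[1_{\{t<\tau_a\}}A_t]-E_P^\gamma[1_{\{t<\tau_a\}}A_t]\big|\le1.$$
The policy may depend on the sample, so we must control this supremum.

Fix $t$. For $u\in\mathbb U^{t+1}$, let $h(x,y,u)=C^{-1}A_t(x,y,u)\ell_t^u(x,y)$ on $\{t<\tau_a\}$, and let $h=0$ elsewhere. Put
$$Z(y,u)=\Big|\int h(x,y,u)\,(\hat P_n-P)(dx)\Big|.$$
By (1.2), almost surely,
$$\Delta_t\le\sup_\gamma\sum_u\int_{D(\gamma,u)}Z(y,u)\,\nu_t^u(dy).$$
For each $\gamma$, the measures $1_{D(\gamma,u)}\nu_t^u$ together have mass one. Jensen's inequality therefore gives a bound free of $\gamma$: for $\theta>0$,
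$$e^{\theta\Delta_t}\le\sum_u\int e^{\theta Z(y,u)}\,\nu_t^u(dy).\tag{4.3}$$

We have $0\le h\le a$ and $h\le\ell_t^u$. Also $\int\ell_t^u(x,y)P(dx)\le1$ for $\nu_t^u$-almost every $y$, so $\int h^2\,dP\le a$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$E\,e^{\theta Z(y,u)}\le2e^{\theta^2a/n}\qquad\text{for }0<\theta\le n/a.$$
Put $b=(t+1)\log(2|\mathbb U|)$. By (4.3) and Jensen's inequality again,
$$E\Delta_t\le b/\theta+\theta a/n.$$
If $ab\le n$, the choice $\theta=\sqrt{nb/a}$ is allowed and gives $E\Delta_t\le2\sqrt{ab/n}$. If $ab>n$, the same bound follows from $\Delta_t\le1$.

By the Cauchy–Schwarz inequality, $\sum_t\beta^t\sqrt{t+1}\le C^{3/2}$. Take expectations in (4.2) and put $a=n/L$. ∎

The following example shows that the bias can decay much more slowly than $n^{-1/2}$, even under the continuity hypotheses of [13].

**Example 4.1.** Let $P$ be uniform on $\mathbb X=(\{0,1\}^2)^{\mathbb Z_+}$, and let the state evolve by the left shift. The controller observes the first bit of the leading pair and pays one for a wrong guess of its second bit. The dynamics and the cost are continuous, and the channel is continuous in total variation.

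Here $J^*(P)=C/2$, and $\ell_t^u=2^{t+1}$ almost surely. For $a\ge1$ we get $\tau_a=\lfloor\log_2a\rfloor$ and $J^{\tau_a}(P,\gamma)=C(1-\beta^{\tau_a})/2$. For $\beta>0$, taking $a=4n$ in (4.1) gives
$$J^*(P)-E\,J^*(\hat P_n)\ge\frac{C\beta^2}4\,n^{-\log_2(1/\beta)}.$$
For $\beta=0.99$, the exponent $\log_2(1/\beta)$ is below $0.015$. ⋄

## 5. Conclusion

For bounded single-stage and discounted problems satisfying Assumption 1.1, we identified the almost sure limit of the optimal cost under empirical priors. We also found the range of its limits under setwise convergent sequences, up to the lower endpoint. The empirical error and the supremum of the setwise errors each equal the value of learning the initial state at a stopping time that does not depend on the cost. For finite action sets, the same description gives bounds at every sample size. General weakly convergent sequences and the average cost criterion are not covered by these results.

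## Appendix A. Technical Proofs

### A.1. Proof of Lemma 1.1

Define
$$\omega_m(x)=\sup_{d(u,u')<1/m}\big\{|c(x,u)-c(x,u')|+\|\mathcal T(\cdot|x,u)-\mathcal T(\cdot|x,u')\|\big\},$$
and, for bounded Borel $f$,
$$(\mathcal Mf)(x)=\sup_u\int f(x')\,\mathcal T(dx'|x,u).$$
By Assumption 1.1, both suprema can be restricted to $\mathbb U_\infty$, so these functions are Borel. We have $\omega_m\le3$, and $\omega_m\downarrow0$ by uniform continuity. If bounded Borel functions $f_m$ decrease to zero, Dini's theorem on $\mathbb U$ gives $\mathcal Mf_m\downarrow0$. Hence $\mathcal M^s\omega_m\downarrow0$ for every $s$.

Every informed policy satisfies $E_x^\kappa[\omega_m(X_s)]\le\mathcal M^s\omega_m(x)$. Replace the transitions under $\kappa$ by those under $q_m\kappa$ one at a time, starting from the last. This shows that the two laws of $(X,Y)_{[0,t]}$ differ in total variation by at most $\sum_{s<t}\mathcal M^s\omega_m(x)$. The expected costs at stage $t$ therefore differ by at most $\sum_{s\le t}\mathcal M^s\omega_m(x)$. The first assertion follows with
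$$e_m=C\sum_{s\ge0}\beta^s\mathcal M^s\omega_m\le3C^2.$$

The same estimate shows that the law of $Y_{[0,t]}$ under $\kappa$ is the total variation limit of its laws under $q_m\kappa$. By (1.3), each of these is absolutely continuous with respect to $K_t(\cdot|x)$. So is the limit. ∎

### A.2. Proof of Lemma 1.2

For each $u\in\mathbb U^t$, the law of $(Y_{[0,t]},X_t)$ given $X_0=x$ factors as $K_t^u(dy|x)\,\pi_t^u(dx_t|x,y)$ for a Borel kernel $\pi_t^u$ [1, Proposition 7.27]. As in (1.2), this kernel is the conditional law of $X_t$ given
$$H_t=(X_0,Y_{[0,t]},U_{[0,t-1]})$$
under every prior and informed policy. Thus $H_t$ is a fully observed controlled Markov process on the disjoint union of the history spaces. Its stage cost $\tilde c\in[0,1]$ is the integral of $c$ against $\pi_t^u$.

Since $\mathbb U$ is finite, the Bellman operator of this process is a contraction on the bounded Borel functions. Let $w$ be its fixed point, so that $0\le w\le C$. Put
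$$A_t(h,u)=\tilde c(h,u)+\beta E[w(H_{t+1})\mid H_t=h,U_t=u]-w(h),\qquad v(x)=\int w(x,y)\,Q(dy|x).$$
Then $0\le A_t\le C$ and $\min_uA_t(h,u)=0$. Telescoping gives, for every informed policy,
$$J(P',\kappa)=\int v\,dP'+\sum_t\beta^tE_{P'}^\kappa[A_t(H_t,U_t)].$$

Apply this identity to $\gamma\oplus_\tau\kappa$. The terms on $\{t<\tau\}$ have the same expectations as under $\gamma$. The terms on $\{t\ge\tau\}$ are nonnegative, and they vanish when $\kappa$ selects the first minimizer of $A_t(H_t,\cdot)$. ∎
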